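# WORST-CASE CONVERGENCE TIMES OF DAMPED BLOCK TWO-STAGE METHODS FOR SINGULAR M-MATRICES AND MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-stationary two-stage multisplitting methods are considered for consistent linear systems whose matrix is an M-matrix with property c. The outer splitting is regular, the inner splittings are weak regular, and the damping parameter $0<\alpha<1$ is fixed. The methods are shown to converge for every sequence of inner iteration counts, bounded or not, and without the norm hypothesis of Migallón, Penadés and Szyld. Their speed is bounded in terms of the mixing time $\tau$ of the method with exact inner solves and a measure $\eta$ of the inner error. For irreducible singular matrices, the distance to the solution set in a weighted maximum norm is halved within $C\tau\exp(C\eta^2\tau/(1+\eta))$ outer steps, where $C$ depends only on $\alpha$. If the counts do not change between outer steps, $C(\tau+\eta^2\tau^2)$ steps suffice. For reducible matrices the corresponding asymptotic rates hold. For every $\eta>0$ and all large $\tau$, Block-Jacobi methods for Markov chains attain both bounds, up to the value of $C$.

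**Key words.** Singular linear systems, M-matrices, two-stage methods, multisplitting, non-stationary iterations, Markov chains, mixing time.

**AMS(MOS) subject classification.** 65F10, 65C40, 60J10.

## 1. Introduction

Consider a consistent $n\times n$ linear system

$$Ax=b, \tag{1}$$

in which $A$ is a possibly singular M-matrix. The leading example is $A=I-B$, $b=0$, with $B$ column stochastic, whose normalized nonnegative solutions are the stationary distributions of a Markov chain [3].

A two-stage method starts from an outer splitting $A=M-N$ and replaces each solve with $M$ by a few inner iterations. In the multisplitting setting of O'Leary and White [16], there are inner splittings $M=F_\ell-G_\ell$, $1\le\ell\le r$, and nonnegative diagonal matrices $E_\ell$ with $\sum_\ell E_\ell=I$. We study the following algorithm of Migallón, Penadés and Szyld [12, Algorithm 1 and equation (14)].

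**ALGORITHM 1.** Choose $x_0$, a parameter $0<\alpha\le1$, and integer counts $q(\ell,i)\ge1$. For $i=1,2,\ldots$, put $y_{\ell,0}=x_{i-1}$ and compute

$$F_\ell y_{\ell,j}=G_\ell y_{\ell,j-1}+Nx_{i-1}+b,\qquad 1\le j\le q(\ell,i),\quad 1\le\ell\le r,$$

$$x_i=(1-\alpha)x_{i-1}+\alpha\sum_{\ell=1}^rE_\ell\,y_{\ell,q(\ell,i)}.$$

The method is *damped* if $\alpha<1$. In the two-stage Block-Jacobi method, $M$ is the block diagonal part of $A$, the matrix $E_\ell$ selects the $\ell$th block, and all $F_\ell$ can be taken equal to one block diagonal matrix $F$.

Write

$$J=M^{-1}N,\qquad H_\ell=F_\ell^{-1}G_\ell,\qquad K_i=\sum_{\ell=1}^rE_\ell H_\ell^{q(\ell,i)},\qquad L_i=(I-K_i)J.$$

If $x^*$ solves (1), the errors $e_i=x_i-x^*$ satisfy

$$e_i=W_ie_{i-1},\qquad W_i=(1-\alpha)I+\alpha(K_i+L_i). \tag{2}$$

Exact inner solves correspond to $K_i=O$ and give the iteration matrix $J_\alpha=(1-\alpha)I+\alpha J$.

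Bru, Elsner and Neumann [6] studied inner-outer iterations for singular systems by means of paracontracting matrices. The main result of [12], Theorem 3.6 there, concerns M-matrices with property c, regular outer splittings and weak regular inner splittings. It gives convergence for $\alpha=1$ if the counts are bounded and a single matrix norm satisfies $\|W_i(I-W_i)(I-W_i)^\#\|<1$ for all $i$, where $\#$ denotes the group inverse. For counts independent of $i$, Theorem 3.4 of [12] replaces the norm hypothesis by damping, or by positivity of the diagonals of the $H_\ell$. Neither result estimates the speed of convergence from the splittings. Related convergence theorems were given by Lubachevsky and Mitra [11] for asynchronous iterations, and by Bru, Pedroche and Szyld [7] and Borovac [5] for Schwarz methods.

When $A$ is irreducible and singular, a diagonal similarity makes all $W_i$ stochastic. Products from a compact set of stochastic matrices with positive diagonals and rooted graphs converge geometrically; see Cao, Morse and Anderson [9] and Ofir and Morse [15]. Convergence alone, in the damped irreducible case, is therefore within reach of that theory. Its general estimates, however, depend on $n$ and on the smallest positive entries, and time-varying products can need a time exponential in $n$ [1], [17]. Saloff-Coste and Zúñiga [18] discuss better bounds under an additional stability hypothesis. The usual perturbation argument for Markov chains, as in Mitrophanov [13], is independent of $n$, but it requires a perturbation of order $1/\tau$ when the mixing time is $\tau$.

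Here we determine the worst-case speed of the damped method. Let $\tau$ bound the mixing time of $J_\alpha$, and let $\eta$ measure the inner error; for instance, $\eta=\epsilon/(1-\epsilon)$ will do if all $K_i$ have weighted maximum norm at most $\epsilon<1$. Both numbers are defined in Section 2 and can always be taken finite. We show that, for fixed $\alpha<1$ and large $\tau$, the worst-case number $\Theta$ of outer steps needed to halve the distance to the solution set satisfies

$$c\,\tau\exp\Big(\frac{c\,\eta^2\tau}{1+\eta}\Big)\le\Theta\le C\,\tau\exp\Big(\frac{C\,\eta^2\tau}{1+\eta}\Big)\qquad\text{for arbitrary counts }q(\ell,i),$$

$$c\,(\tau+\eta^2\tau^2)\le\Theta\le C\,(\tau+\eta^2\tau^2)\qquad\text{for counts }q(\ell,i)=q(\ell).$$

The positive constants depend only on $\alpha$. The upper bounds use the hypotheses of [12] on $A$ and the splittings, but neither its norm hypothesis nor a bound on the counts. If $A$ has no positive null vector, $\Theta$ refers to the diagonal blocks of a triangular decomposition, and it bounds the asymptotic rate.

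Thus an inner error of order $\tau^{-1/2}$ already preserves the order $\tau$ of the convergence time, and no larger order does so in general. Beyond this threshold, fixed counts lose at most a polynomial factor, whereas changing counts can lose an exponential one. We have not found either two-sided estimate in the literature.

Section 2 introduces the norm and the parameters. Section 3 contains the upper bounds, together with two cases in which damping can be omitted. Section 4 treats Markov chains and proves the lower bounds.

## 2. Notation and Preliminaries

Inequalities between vectors or matrices are entrywise, $\mathbf 1$ is the vector of ones, and $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$ denote null space and range. For $v>0$, let $\|y\|_v=\max_j|y_j|/v_j$; the same symbol denotes the induced matrix norm.

An M-matrix has *property c* if it can be written as $sI-B$ with $s>0$, $B\ge O$, and the powers of $B/s$ convergent. A splitting $A=M-N$ with $M^{-1}\ge O$ is *regular* if $N\ge O$, and *weak regular* if $M^{-1}N\ge O$. Our standing hypothesis is the following.

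**(H)** The system (1) is consistent, $A$ is an M-matrix with property c, the splitting $A=M-N$ is regular, and the splittings $M=F_\ell-G_\ell$ are weak regular.

We use a result of Neumann and Plemmons, also quoted in [12, Theorem 2.5].

**THEOREM 2.1** [14]. *If $A=M-N$ is a regular splitting of an M-matrix with property c, then $\rho(J)\le1$ and $\mathcal N(I-J)\oplus\mathcal R(I-J)=\mathbb R^n$.*

Let $\Pi$ be the projection onto $\mathcal N(I-J)=\mathcal N(A)$ along $\mathcal R(I-J)$. For $0<\alpha<1$, every eigenvalue of $J_\alpha$ other than $1$ has modulus less than one. Hence $J_\alpha^k\to\Pi$, and $\Pi\ge O$.

**LEMMA 2.2.** *Assume (H), and let $w=M^{-1}\mathbf 1>0$. Then $K_i\ge O$, $L_i\ge O$, and $K_iw\le\vartheta w$ for some $\vartheta<1$ independent of the counts.*

*Proof.* We have $H_\ell\ge O$ and $H_\ell w=w-F_\ell^{-1}\mathbf 1<w$, which gives the assertions about $K_i$. Since $F_\ell^{-1}=(I-H_\ell)M^{-1}$,

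$$L_i=\sum_{\ell=1}^rE_\ell\sum_{j=0}^{q(\ell,i)-1}H_\ell^jF_\ell^{-1}N\ge O.\qquad\square$$

Let $U$ be the support of the nonnegative null vector $\Pi\mathbf 1$, and let $D$ be its complement. For a matrix $X$, put $\bar X=\operatorname{Diag}(X_{UU},X_{DD})$. If $A$ has a positive null vector $y$, as it does when it is singular and irreducible, then $y=\Pi y\le\|y\|_\infty\Pi\mathbf 1$. In that case $D$ is empty and the bars can be ignored.

**LEMMA 2.3.** *Assume (H). The $DU$ blocks of $J$, $K_i$, $L_i$ and $\Pi$ vanish, and $\rho(J_{DD})<1$. The vector $v$ defined by*

$$v_U=(\Pi\mathbf 1)_U,\qquad v_D=(I-J_{DD})^{-1}w_D$$

*is positive, and*

$$\bar Jv\le v,\qquad(\bar K_i+\bar L_i)v\le v,\qquad\bar L_i=(I-\bar K_i)\bar J. \tag{3}$$

*Moreover, $\mathcal N(I-\bar J)=\mathcal N(A)$, and the vectors of this space vanish on $D$.*

*Proof.* Put $z=\Pi\mathbf 1$. The matrices $J$, $K_i+L_i$ and $\Pi$ fix $z$, and a nonnegative matrix $X$ with $Xz\le z$ has $X_{DU}=O$. This proves the first assertion, and with it the identity in (3).

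The rows of $\Pi$ indexed by $D$ vanish, so the powers of $(1-\alpha)I+\alpha J_{DD}$ tend to zero for $0<\alpha<1$. By the Perron-Frobenius theorem, $\rho(J_{DD})<1$. Hence $v_D\ge w_D>0$, and the assertions about null spaces follow.

On $U$, the inequalities in (3) are equalities. On $D$, we have $(I-J_{DD})v_D=w_D$ and, by Lemma 2.2,

$$(I-K_i-L_i)_{DD}\,v_D=(I-K_i)_{DD}\,w_D\ge0.\qquad\square$$

**DEFINITION 2.4.** A positive integer $\tau$ is a *mixing bound* if

$$\|\bar J_\alpha^{\,\tau}-\bar\Pi\|_v\le\tfrac14 .$$

A number $\eta>0$ is an *inner error bound* if some vector $u$ satisfies

$$0\le u\le\eta v,\qquad\bar K_i(v+u)\le u\quad\text{for all }i. \tag{4}$$

A mixing bound exists whenever $\alpha<1$, and it does not involve the inner iterations. Any larger integer is again a mixing bound. Condition (4) implies $\|\bar K_i\|_v\le\eta$. It can also be satisfied when $\|\bar K_i\|_v=1$, as the next lemma shows.

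**LEMMA 2.5.** *Assume (H).*

*(a) There is an inner error bound valid for all sequences of counts.*

*(b) If $\|\bar K_i\|_v\le\epsilon$ for all $i$, with $0<\epsilon<1$, one may take $\eta=\epsilon/(1-\epsilon)$.*

*(c) If all $H_\ell$ equal $H$ and all counts are at least $q$, one may take any positive $\eta\ge\|\bar H^q(I-\bar H^q)^{-1}\|_v$.*

*Proof.* For (a), take $u=tw$ with $t$ so large that $v\le(1-\vartheta)tw$. Then $\bar K_i(v+u)\le v+\vartheta u\le u$. For (b), take $u=\eta v$.

For (c), Lemmas 2.2 and 2.3 with all counts equal to one show that $H$ is block triangular, $\rho(\bar H)<1$ and $\bar Hv\le v$. Take $u=\bar H^q(I-\bar H^q)^{-1}v$. For $q'\ge q$,

$$\bar H^{q'}(v+u)=(I-\bar H^q)^{-1}\bar H^{q'}v\le u.$$

Now take $q'=q(\ell,i)$, multiply by $E_\ell$, and sum over $\ell$. □

Let $d(y)=\min\{\|y-z\|_v:z\in\mathcal N(A)\}$, so that $d(e_i)$ is the distance from $x_i$ to the solution set. For a given sequence of counts, the *halving time* $\Theta$ is the least positive integer such that

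$$d(\bar W_{k+\Theta}\cdots\bar W_{k+1}y)\le\tfrac12d(y)\qquad\text{for all }k\ge0,\ y\in\mathbb R^n.$$

If there is no such integer, $\Theta=\infty$. By (3), each $\bar W_i$ has norm at most one and fixes every vector of $\mathcal N(A)$.

**LEMMA 2.6.** *Assume (H) and $\Theta<\infty$. For every $x_0$, Algorithm 1 converges to a solution $x_\infty$ of (1), and*

$$\limsup_{i\to\infty}\|x_i-x_\infty\|_v^{1/i}\le2^{-1/\Theta}. \tag{5}$$

*If $A$ has a positive null vector, then for all $i$*

$$\|x_i-x_\infty\|_v\le2^{\,1-\lfloor i/\Theta\rfloor}\,d(e_0). \tag{6}$$

*Proof.* Fix $k$ and $y$, and put $y_i=\bar W_i\cdots\bar W_{k+1}y$. If $z\in\mathcal N(A)$ is nearest to $y_i$, then $\|y_j-z\|_v\le d(y_i)$ for all $j\ge i$. Therefore $y_i$ converges to some $y_\infty\in\mathcal N(A)$, and

$$\|y_i-y_\infty\|_v\le2d(y_i)\le2^{\,1-\lfloor(i-k)/\Theta\rfloor}d(y). \tag{7}$$

This proves the lemma when $D$ is empty.

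In general, put $g_0=e_0$ and $g_k=(W_k-\bar W_k)e_{k-1}$, so that

$$e_i=\sum_{k=0}^i\bar W_i\cdots\bar W_{k+1}\,g_k .$$

For $k\ge1$, the vector $g_k$ depends only on the $D$ part of $e_{k-1}$. By triangularity, this is the $D$ part of $\bar W_{k-1}\cdots\bar W_1e_0$, which is $O(2^{-k/\Theta})$ because null vectors vanish on $D$. The matrices $W_k$ are uniformly bounded by Lemma 2.2, so $g_k=O(2^{-k/\Theta})$.

By (7), the $k$th term of the sum is within $O(2^{-i/\Theta})$ of its limit $z_k\in\mathcal N(A)$, uniformly in $k$, and $\|z_k\|_v\le\|g_k\|_v$. Hence $e_i-\sum_{k\ge0}z_k=O((i+1)2^{-i/\Theta})$. □

## 3. Convergence Times of Non-stationary Methods

In the proofs of this section we pass to the barred matrices, apply the diagonal similarity that turns $v$ into $\mathbf 1$, and omit the bars. The norm is then the maximum norm. The matrices $J$, $K_i$, $L_i$ are nonnegative and satisfy

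$$J\mathbf 1\le\mathbf 1,\quad(K_i+L_i)\mathbf 1\le\mathbf 1,\quad K_iJ+L_i=J,\quad K_i(\mathbf 1+u)\le u,\quad0\le u\le\eta\mathbf 1. \tag{8}$$

If $X$ is a product of matrices $W_i$ and $\mathcal R(Y)\subset\mathcal N(I-J)$, then

$$d(Xy)\le\|X-Y\|\,d(y). \tag{9}$$

Indeed, for $z\in\mathcal N(I-J)$, the vectors $Xy$ and $(X-Y)(y-z)$ differ by an element of $\mathcal N(I-J)$.

We start with counts that depend only on the block. The following result is a quantitative form of [12, Theorem 3.4(b)]. Inequality (10) in its proof is the classical linear case of the asymptotic regularity estimate of Baillon and Bruck [2].

**THEOREM 3.1.** *Assume (H), $0<\alpha<1$, and $q(\ell,i)=q(\ell)$. Let $\tau$ be a mixing bound and $\eta$ an inner error bound. Then*

$$\Theta\le\tau+\frac{16\alpha}{1-\alpha}\,\eta^2\tau^2 .$$

*Proof.* Drop the index $i$. We have $W^t=\sum_kb_t(k)(K+L)^k$, where $b_t$ is the binomial distribution with parameters $t$ and $\alpha$. Also,

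$$b_t(k)-b_{t+1}(k)=b_{t+1}(k)\,\frac{(t+1)\alpha-k}{(t+1)(1-\alpha)}.$$

The Cauchy-Schwarz inequality therefore gives

$$\|(I-W)W^t\|\le\Big(\frac{\alpha}{(1-\alpha)(t+1)}\Big)^{1/2}. \tag{10}$$

By (8) and induction, $(K+\cdots+K^j)\mathbf 1\le u$ for all $j$, so $\|K(I-K)^{-1}\|\le\eta$. Since $W-J_\alpha=\alpha K(I-J)=K(I-K)^{-1}(I-W)$, we have

$$W^{t+\tau}-J_\alpha^\tau W^t=\sum_{k=0}^{\tau-1}J_\alpha^{\tau-1-k}K(I-K)^{-1}(I-W)W^{t+k}.$$

For $t=\lfloor16\alpha\eta^2\tau^2/(1-\alpha)\rfloor$, the right side has norm at most $1/4$ by (10). Thus $\|W^{t+\tau}-\Pi W^t\|\le1/2$, and (9) completes the proof. □

When the counts vary, (10) is no longer available. We then read a product of the $W_i$ as a random walk which tries to make steps of $J$ and is sometimes delayed. The damping provides idle steps, and using some of them makes up for the delays. Steering a process and paying for the steering with a likelihood ratio is a standard technique; see, e.g., Butkovsky, Kulik and Scheutzow [8]. The particular control used here rests on the identity $K_iJ+L_i=J$.

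**THEOREM 3.2.** *Let $0<\alpha<1$ and $\eta>0$. Let nonnegative matrices $J$, $K_i$, $L_i$ satisfy (8), let $W_i$ be given by (2), and suppose $\|J_\alpha^\tau-\Pi\|\le1/4$. Choose $m$ and $\gamma$ in one of the following ways.*

*(a) If $\eta\le(1-\alpha)/9$, take $m=\tau$ and $\gamma=\frac18\exp\big(-81\alpha\eta^2\tau/(1-\alpha)\big)$.*

*(b) For any $\eta$, take $m=\lceil4(1+\eta)\tau\rceil$ and $\gamma=(1-\alpha)^m$.*

*Then every product $X$ of $m$ of the matrices $W_i$ satisfies $\|X-\gamma\Pi\|\le1-\gamma/4$.*

*Proof.* Renumber the factors so that $X=W_1\cdots W_m$. Adjoin an absorbing state, and send to it the mass missing from the rows of $J$ and of $K_t+L_t$, in the second case as part of $L_t$. Extend all vectors by zero at this state. Fix an original state $x$ and a vector $f$ with $\|f\|\le1$.

*The process.* We consider a position $X_t$, with $X_0=x$, and an integer backlog $\Delta_t\ge0$, for $0\le t\le m$. An *attempt* at step $t$ from position $y$ fails and moves to $y'$ with probability $K_t(y,y')$. It succeeds and moves to $y'$ with probability $L_t(y,y')$. A success lowers the backlog by one, and a failure leaves it unchanged. Each step is of one of three kinds.

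- An *idle* step changes nothing.
- A *regular* step raises the backlog by one and then makes an attempt.
- An *extra* step, allowed only when the backlog is positive, makes an attempt.

For $k\ge1$ we have $K_tJ^k+L_tJ^{k-1}=J^k$. Consequently, for every vector $g$, given the past and the kind of step $t$, the expectation of $(J^{\Delta_t}g)(X_t)$ is

$$\begin{cases}(J^{\Delta_{t-1}+1}g)(X_{t-1})&\text{for a regular step,}\\ (J^{\Delta_{t-1}}g)(X_{t-1})&\text{otherwise.}\end{cases} \tag{11}$$

*Two laws.* Below we specify a law $\mathbb Q$ on histories by giving the distribution of $\Delta_0$ and the probabilities of the three kinds of steps. Let $a_t$ be the conditional probability under $\mathbb Q$ that step $t$ is not idle.

Define a second law $\mathbb P$ with the same distribution of $\Delta_0$. Under $\mathbb P$, each step is idle with conditional probability $1-\alpha$. Otherwise it is regular or extra in the same proportions as under $\mathbb Q$, and regular if $a_t=0$. Under $\mathbb P$ the position is a Markov chain with transition matrices $W_t$, so

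$$\mathbb E_{\mathbb P}f(X_m)=(W_1\cdots W_mf)(x).$$

The likelihood ratio $\Lambda=d\mathbb Q/d\mathbb P$ is the product of the factors $(1-a_t)/(1-\alpha)$ for idle steps and $a_t/\alpha$ for the others.

It suffices to construct $\mathbb Q$ such that

$$\mathbb E_{\mathbb Q}(J^{\Delta_m}f)(X_m)=(J_\alpha^\tau f)(x), \tag{12}$$

$$\mathbb Q(\Delta_m>0)+\mathbb Q(\gamma\Lambda>1)\le\tfrac14 . \tag{13}$$

To see this, let $\mathcal G=\{\gamma\Lambda\le1\}$. The measure $\mathbb P-\gamma\mathbb Q(\,\cdot\cap\mathcal G)$ is nonnegative and has mass $1-\gamma\mathbb Q(\mathcal G)$. Hence

$$|\mathbb E_{\mathbb P}f(X_m)-\gamma\mathbb E_{\mathbb Q}f(X_m)|\le1-\gamma+2\gamma\,\mathbb Q(\gamma\Lambda>1).$$

By (12),

$$|\mathbb E_{\mathbb Q}f(X_m)-(\Pi f)(x)|\le2\,\mathbb Q(\Delta_m>0)+\tfrac14 .$$

With (13), these inequalities give $|(W_1\cdots W_mf-\gamma\Pi f)(x)|\le1-\gamma/4$, as required.

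*Case (a).* Put $s=\alpha\eta$ and $\Delta_0=0$. Under $\mathbb Q$, each step is regular with probability $\alpha$. When the backlog is positive, it is extra with probability $9s$. Otherwise it is idle. This is possible because $9s\le1-\alpha$. By (11), the sequence $(J^{\Delta_t}J_\alpha^{\tau-t}f)(X_t)$ is a martingale, which proves (12).

An attempt fails with probability at most $\eta\le1/9$. Thus the backlog increases by one with conditional probability at most $s$. When positive, it decreases by one with conditional probability at least $8s$. The tails $\psi_t(k)=\mathbb Q(\Delta_t\ge k)$ therefore satisfy, for $k\ge1$,

$$\psi_t(k)\le s\,\psi_{t-1}(k-1)+(1-9s)\,\psi_{t-1}(k)+8s\,\psi_{t-1}(k+1).$$

Induction on $t$ gives $\psi_t(k)\le8^{-k}$. In particular, $\mathbb Q(\Delta_m>0)\le1/8$.

The conditional $\mathbb Q$-expectation of the $t$th factor of $\Lambda$ is

$$\frac{a_t^2}{\alpha}+\frac{(1-a_t)^2}{1-\alpha}=1+\frac{(a_t-\alpha)^2}{\alpha(1-\alpha)}\le1+\frac{81\alpha\eta^2}{1-\alpha}.$$

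Hence $\gamma\,\mathbb E_{\mathbb Q}\Lambda\le1/8$, and Markov's inequality completes the proof of (13).

*Case (b).* Let $\Delta_0$ be binomial with parameters $\tau$ and $\alpha$. Under $\mathbb Q$, a step is extra with probability $\alpha$ when the backlog is positive, and all other steps are idle. By (11), $(J^{\Delta_t}f)(X_t)$ is a martingale. Since $\mathbb E J^{\Delta_0}=J_\alpha^\tau$, (12) holds. Each factor of $\Lambda$ is at most $1/(1-\alpha)$, so $\gamma\Lambda\le1$ always.

Define $\Phi_t=0$ if $\Delta_t=0$, and otherwise

$$\Phi_t=(1+\eta)(\Delta_t-1)+1+u(X_t).$$

Consider an attempt from position $y$ with backlog $k\ge1$. After a success, $\Phi_t\le(1+\eta)(k-1)$. The expectation of $\Phi_t$ after the attempt is therefore at most

$$(1+\eta)(k-1)+\big(K_t(\mathbf 1+u)\big)(y)\le(1+\eta)(k-1)+u(y)=\Phi_{t-1}-1.$$

It follows that $\mathbb E_{\mathbb Q}\Phi_t\le\mathbb E_{\mathbb Q}\Phi_{t-1}-\alpha\,\mathbb Q(\Delta_{t-1}>0)$. The backlog never increases, so summation gives

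$$\alpha m\,\mathbb Q(\Delta_m>0)\le\mathbb E_{\mathbb Q}\Phi_0\le(1+\eta)\alpha\tau .$$

This proves (13). □

We come to the main result.

**THEOREM 3.3.** *Assume (H) and $0<\alpha<1$. For every sequence of counts $q(\ell,i)\ge1$ and every $x_0$, Algorithm 1 converges to a solution of (1). If $\tau$ is a mixing bound and $\eta$ is an inner error bound, then the estimates of Lemma 2.6 hold with*

$$\Theta\le C\,\tau\exp\Big(\frac{C\,\eta^2\tau}{1+\eta}\Big), \tag{14}$$

*where $C$ depends only on $\alpha$. For $\eta\le(1-\alpha)/9$, one has explicitly*

$$\Theta\le32\,\tau\exp\Big(\frac{81\alpha}{1-\alpha}\,\eta^2\tau\Big). \tag{15}$$

*Proof.* Finite values of $\tau$ and $\eta$ exist by Theorem 2.1 and Lemma 2.5(a). By Theorem 3.2 and (9), any $m$ consecutive steps multiply $d$ by at most $1-\gamma/4$. Therefore

$$\Theta\le m\lceil4\ln2/\gamma\rceil\le4m/\gamma .$$

If $\eta\le(1-\alpha)/9$, choice (a) gives (15), which implies (14).

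If $\eta>(1-\alpha)/9$, use choice (b). Then

$$m\le5(1+\eta)\tau=5\Big(1+\frac1\eta\Big)^2\frac{\eta^2\tau}{1+\eta}\le\frac{500}{(1-\alpha)^2}\,\frac{\eta^2\tau}{1+\eta},$$

and $4m/\gamma\le4\exp\big(m(1-\ln(1-\alpha))\big)$. This gives (14). Lemma 2.6 now applies. □

Damping can be omitted in two situations. The first extends [12, Theorem 3.4(a)] to counts that vary with $i$.

**THEOREM 3.4.** *Assume (H), let $\alpha=1$, and let $\eta$ be an inner error bound. Algorithm 1 converges to a solution for every $x_0$ in each of the following cases.*

*(a) There is $\beta>0$ with $K_i\ge\beta I$ for all $i$. This holds if the counts are bounded and all $H_\ell$ have positive diagonals. Then (14) and (15) hold with $1-\beta$ in place of $\alpha$ throughout, including the definition of $\tau$.*

*(b) For some $\tau$, $\|\bar J^{\,\tau}-\bar\Pi\|_v\le1/4$ and $\eta\tau\le1/8$. Then $\Theta\le\tau$.*

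*Proof.* In case (a), $\beta<1$ by Lemma 2.2. The nonnegative matrices

$$\hat K_i=\frac{K_i-\beta I}{1-\beta},\qquad\hat L_i=\frac{L_i}{1-\beta}$$

satisfy (8) with the same $J$ and $u$, and $W_i=\beta I+(1-\beta)(\hat K_i+\hat L_i)$. Apply Theorem 3.2 to them and argue as in Theorem 3.3.

In case (b), $\|W_i-J\|=\|K_i(I-J)\|\le2\eta$. By telescoping, a product of $\tau$ factors is within $1/4$ of $J^\tau$, and hence within $1/2$ of $\Pi$. Now use (9) and Lemma 2.6. □

The order $1/\tau$ in part (b) cannot be enlarged. Thus the tolerance $\tau^{-1/2}$ in (15) is an effect of the damping.

**EXAMPLE 1.** For $0<\epsilon\le1/8$, let

$$S=\begin{bmatrix}0&\epsilon&0&1-\epsilon\\0&0&1&0\\0&0&0&1\\1&0&0&0\end{bmatrix},\qquad A=I-S.$$

Use Block-Jacobi with blocks $\{1,2\},\{3\},\{4\}$, with $F=I$, one inner iteration, and $\alpha=1$. Then $W_i=S$ has the eigenvalue $-1$, so the method fails to converge for some $x_0$. Lemma 2.5(c) allows $\eta=\epsilon$.

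The stochastic matrix $J$ leads from every state into $\{1,3,4\}$. Its restriction to this set has characteristic polynomial $(\lambda-1)(\lambda^2+\lambda+\epsilon)$. The three roots are at mutual distances greater than $1/2$, so the spectral projections are bounded uniformly in $\epsilon$. The roots other than $1$ have modulus at most $1-\epsilon$. Hence $J$ has a mixing bound $\tau=O(1/\epsilon)$, and $\eta\tau=O(1)$.

We remark that for $\alpha=1$, outside the two cases of Theorem 3.4, our results do not replace the norm criterion of [12].

## 4. Application to finite Markov chains

Let $B$ be column stochastic. Then $A=I-B$ is an M-matrix with property c [3], so Theorem 3.3 applies to every finite chain, for splittings as in (H).

If $B$ is irreducible, we may rescale $v$ to be the stationary distribution. Then $2d(y)$ is the difference between the largest and the smallest of the ratios $y_j/v_j$, and $\Theta$ controls the relative error of every computed probability.

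**COROLLARY 4.1.** *Let $B$ be irreducible, $b=0$ and $x_0>0$, and assume the hypotheses of Theorem 3.3. Let $\chi$ be the quotient of the largest and the smallest of the ratios $(x_0)_j/v_j$. Then $\hat x_i=x_i/(\mathbf 1^Tx_i)$ satisfies*

$$\max_j\Big|\frac{(\hat x_i)_j}{v_j}-1\Big|\le(\chi-1)\,2^{-\lfloor i/\Theta\rfloor}.$$

*If, in addition, $\tau\ge4$, $\|H_\ell\|_v\le\theta_0$ for all $\ell$ with $0<\theta_0<1$, and*

$$q(\ell,i)\ge\frac12\,\frac{\ln\tau}{\ln(1/\theta_0)}\qquad\text{for all }\ell,i, \tag{16}$$

*then $\Theta\le C\tau$, with $C$ depending only on $\alpha$.*

*Proof.* The smallest of the ratios $(x_i)_j/v_j$ does not decrease with $i$, their spread is halved every $\Theta$ steps, and $\mathbf 1^Tx_i$ is a weighted mean of them. This gives the first assertion. Under (16), $\|K_i\|_v\le\tau^{-1/2}\le1/2$. By Lemma 2.5(b), we may use $\eta=2\tau^{-1/2}$ in (14). □

We next show that Theorems 3.1 and 3.3 are sharp. The examples consist of directed cycles glued at one vertex. Boczkowski, Peres and Sousi [4] used two glued cycles, and the commensurability of their traversal times, to show that the mixing time of a nonreversible chain is sensitive to fixed holding probabilities. It is also known that time-dependent transition probabilities can steer or trap a walk [1], [10], [17]. We combine these ideas, using many cycles of different lengths so that the exact method mixes quickly.

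For an integer $p\ge2$, take one directed cycle of each length $k=p+1,\ldots,3p$, and identify one vertex of each to form a hub $o$. The other vertices of cycle $k$ are $(k,1),\ldots,(k,k-1)$, in this order. Let $P$ be the row stochastic matrix that chooses a cycle uniformly at $o$ and otherwise moves forward along the cycle.

**LEMMA 4.2.** *There is a probability vector $\nu$ such that $P^t\ge\frac18\mathbf 1\nu^T$ for all $t\ge10p$.*

*Proof.* Two consecutive excursions from $o$ have total length $s$ with probability

$$\frac{2p-|s-4p-1|}{4p^2},\qquad2p+2\le s\le6p .$$

This is at least $1/(8p)$ on the set $\mathcal I$ of integers with $|s-4p-1|\le3p/2$. The set $\mathcal I$ consists of at least $3p$ consecutive integers, none larger than $6p$. Any $3p$ consecutive times contain a visit to $o$. Decomposing according to the second last visit to $o$ before time $t$, we obtain

$$P^t(o,o)\ge\frac1{8p}\sum_{s\in\mathcal I}P^{t-s}(o,o)\ge\frac1{8p},\qquad t\ge6p .$$

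From any vertex $z$, the walk reaches $o$ after a deterministic time $s_0<3p$. For $t\ge10p$ and $1\le j\le p$, it follows that

$$P^t(z,(k,j))=\frac{P^{t-s_0-j}(o,o)}{2p}\ge\frac1{16p^2}.$$

Take $\nu$ uniform on these $2p^2$ vertices $(k,j)$. □

**THEOREM 4.3.** *For each $0<\alpha<1$ there are $c>0$ and $\tau_0$ with the following property. For every $\eta>0$ and every integer $\tau\ge\tau_0$, there are an irreducible column stochastic matrix $B$ and a regular Block-Jacobi splitting of $I-B$, with mixing bound $\tau$, for which both statements below hold.*

*(a) For some regular inner splitting and some counts $q(\ell,i)\in\{1,2\}$, the number $\eta$ is an inner error bound and*

$$\Theta\ge c\,\tau\exp\Big(\frac{c\,\eta^2\tau}{1+\eta}\Big).$$

*(b) For some regular inner splitting and $q(\ell,i)\equiv1$, the number $\eta$ is an inner error bound and $\Theta\ge c\,(\tau+\eta^2\tau^2)$.*

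*Proof.* We construct an irreducible row stochastic matrix $S$ and work with $A=I-S$ in the maximum norm. If $v>0$ satisfies $v^TS=v^T$, then $B=\operatorname{Diag}(v)\,S\operatorname{Diag}(v)^{-1}$ is column stochastic and $Bv=v$. This similarity carries over the splittings and leaves $\tau$, $\eta$ and $\Theta$ unchanged.

*The matrix.* Put

$$p=\Big\lfloor\frac{\alpha\tau}{420}\Big\rfloor,\qquad\theta=\frac{\min\{\eta,1\}}2,\qquad h=\max\Big\{1,\Big\lfloor\frac{1+\eta}2\Big\rfloor\Big\},$$

and choose $\tau_0$ so that $p\ge512$. Considering $\eta\le1$ and $\eta\ge1$ separately, we find

$$\frac h{1-\theta}-1\le\eta,\qquad\theta h\ge\frac\eta8,\qquad\theta^2h\ge\frac{\eta^2}{16(1+\eta)}. \tag{17}$$

Replace each vertex $z$ of $P$ by a block of $h$ states $[z,1],\ldots,[z,h]$. For $j<h$, let $S$ move from $[z,j]$ to $[z,j+1]$. Let it move from $[z,h]$ to $[z',1]$ with probability $P(z,z')$. If $S_0$ is the block diagonal part of $S$, the Block-Jacobi splitting has $M=I-S_0$. It is regular, and $\|M^{-1}\|=h$.

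The matrix $J$ moves from $[z,j]$ to $[z',1]$ with probability $P(z,z')$. By Lemma 4.2, there is a probability vector $\nu'$ with $J^t\ge\frac18\mathbf 1\nu'^T$ for $t\ge10p$. Let $t_0=\lceil20p/\alpha\rceil$. By Chebyshev's inequality, a binomial variable with parameters $t_0$ and $\alpha$ is at least $10p$ with probability at least $4/5$. Hence $J_\alpha^{t_0}\ge\frac1{10}\mathbf 1\nu'^T$, and

$$\|J_\alpha^{20t_0}-\Pi\|\le2(9/10)^{20}<\tfrac14 .$$

Since $20t_0\le420p/\alpha\le\tau$, the number $\tau$ is a mixing bound.

Both inner splittings will have a diagonal $F$ with $I\le F\le(1-\theta)^{-1}I$. Then $G=F-I+S_0\ge O$, so they are regular. Moreover, $H(I-H)^{-1}=M^{-1}F-I$ is nonnegative with row sums at most $h/(1-\theta)-1$. By (17) and Lemma 2.5(c), $\eta$ is an inner error bound for all counts.

For any such splitting and any counts,

$$\Theta>p. \tag{18}$$

Indeed, $W_i$ connects a block only to itself and its successors. Let $e_0$ be the indicator of the blocks of cycle $3p$ other than the hub. For $i\le p$, the vector $e_i$ equals $1$ on block $(3p,1)$ and $0$ on block $(3p-1,1)$. Thus $d(e_i)=d(e_0)=1/2$.

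*A phase function.* Let $R=\theta ph/8$. Give length $1$ to the $h-1$ edges of $S$ inside the hub block. Give the other $kh-h+1$ edges of cycle $k$ a common length in $[1,1+\theta/8]$, chosen so that the total length of the cycle is a multiple of $R$. This is possible because the total ranges over an interval of length $(kh-h+1)\theta/8\ge R$.

There is then a map $\phi$ from the states to the circle $\mathbb R/R\mathbb Z$ which increases along each edge by its length. All lengths are at most $2$, so every point of the circle is within distance $1$ of a value of $\phi$.

*Proof of (a).* Take $F=(1-\theta)^{-1}I$, so that $H=\theta I+(1-\theta)S_0$ and $F^{-1}N=(1-\theta)(S-S_0)$. A row of $W_i$ describes the following move. With probability $1-\alpha$, the walk stays where it is. Otherwise it takes one step of $\theta I+(1-\theta)S$. If the count of its block is $2$ and it has not left the block, it then takes a second such step.

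Let $Z\in[0,3]$ be the total length traversed. For count $1$, $\mathbb EZ\le\alpha(1-\theta)(1+\theta/8)$. For count $2$, $\mathbb EZ\ge\alpha(1-\theta^2)$. Put

$$\sigma=\alpha(1-\theta)(1+\theta/2),\qquad Y=Z-\sigma,\qquad\lambda=\alpha\theta/200 .$$

Then $|Y|\le3$. Also, $\mathbb EY\le-\alpha\theta/8$ for count $1$, and $\mathbb EY\ge\alpha\theta/8$ for count $2$. For $|t|\le1$ we have $\cosh t\le1+t^2$ and $|\sinh t-t|\le t^2$. Therefore

$$\mathbb E\cosh\lambda Y\le1+9\lambda^2,\qquad|\mathbb E\sinh\lambda Y|\le4\lambda,\qquad\mathbb E\sinh\lambda Y\ \begin{cases}\le-9\lambda^2&\text{for count }1,\\ \ge9\lambda^2&\text{for count }2.\end{cases} \tag{19}$$

Let $\xi_i(x)=\phi(x)+i\sigma$. At outer step $i$, give block $z$ the count $1$ if $\xi_i([z,1])$, reduced modulo $R/2$, lies in $[0,R/4)$. Give it the count $2$ otherwise. We claim that

$$\Theta\ge\frac p{352}\exp(\lambda R/32). \tag{20}$$

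Since $\lambda R=\alpha\theta^2hp/1600$ and $p\ge\alpha\tau/840$, part (a) follows from (17) and (20).

If $\lambda R<32$, then (18) implies (20). Assume therefore that $\lambda R\ge32$. Then $R\ge32h$. This is clear for $h=1$, while for $h>1$ we have $\theta=1/2$ and $p\ge512$.

For $\zeta\in\{0,R/2\}$, define on the circle

$$V_\zeta(\xi)=\min\Big\{1,\ \frac{\cosh(\lambda\operatorname{dist}(\xi,\zeta))}{\cosh(\lambda R/8)}\Big\}.$$

Regard $V_\zeta(\xi_i)$ as a vector indexed by the states. We show that

$$W_iV_\zeta(\xi_{i-1})\le V_\zeta(\xi_i)+\delta\mathbf 1,\qquad\delta=34h\lambda^2\exp(-\lambda R/16). \tag{21}$$

At a state $x$, the left side equals $\mathbb EV_\zeta(\xi_i(x)+Y)$. If $\operatorname{dist}(\xi_i(x),\zeta)\ge R/8$, the inequality is trivial. Otherwise write $\xi_i(x)=\zeta+s$ with $|s|<R/8$. The left side then exceeds $V_\zeta(\xi_i(x))$ by at most $\Gamma/\cosh(\lambda R/8)$, where

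$$\Gamma=\mathbb E\cosh(\lambda s+\lambda Y)-\cosh\lambda s=(\mathbb E\cosh\lambda Y-1)\cosh\lambda s+(\mathbb E\sinh\lambda Y)\sinh\lambda s .$$

The first state in the block of $x$ has $\xi_i=\zeta+s'$ with $s-2h\le s'\le s$. Hence the count is $2$ if $s<0$, and it is $1$ if $s\ge2h$. In both cases (19) gives

$$\Gamma\le9\lambda^2(\cosh\lambda s-|\sinh\lambda s|)\le9\lambda^2 .$$

If $0\le s<2h$, we use $\sinh\lambda s\le\lambda s\cosh\lambda s$ to get $\Gamma\le(9+8h)\lambda^2\cosh(2\lambda h)$. In all cases, $\Gamma\le17h\lambda^2\exp(2\lambda h)$. Since $2h\le R/16$, (21) follows.

Take $e_0=V_0(\xi_0)$, so that $d(e_0)\le1/2$. At every point of the circle one of $V_0$, $V_{R/2}$ equals $1$, so $e_0\ge\mathbf 1-V_{R/2}(\xi_0)$. Iterating (21) gives

$$\mathbf 1-V_{R/2}(\xi_i)-i\delta\mathbf 1\ \le\ e_i\ \le\ V_0(\xi_i)+i\delta\mathbf 1 .$$

For each $\zeta$, some state has $\xi_i$ within distance $1$ of $\zeta$, and there $V_\zeta(\xi_i)\le\cosh1/\cosh4<1/8$. Thus $2d(e_i)>3/4-2i\delta$, and $d(e_i)>d(e_0)/2$ for $i\le1/(8\delta)$. Finally, $\exp(\lambda R/32)\ge\lambda R/32$ and $R/(h\lambda)=25p/\alpha$, so

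$$\frac1\delta\ge\frac{R}{1088\,h\lambda}\exp(\lambda R/32)\ge\frac p{44}\exp(\lambda R/32).$$

This proves (20).

*Proof of (b).* Let $\mu(x)\in[1,1+\theta/8]$ be the expected length of a step of $S$ from $x$, and take $F=\operatorname{Diag}(\mu)$. With one inner iteration, $W=I-\alpha F^{-1}(I-S)$. From every state, the length $Z\in[0,2]$ traversed in a step of $W$ has mean exactly $\alpha$.

Put $g_i=\cos(2\pi(\phi+i\alpha)/R)$. Since $Z-\alpha$ has mean zero and modulus at most $2$, Taylor's formula gives

$$\|Wg_{i-1}-g_i\|\le\frac{8\pi^2}{R^2}<\frac{80}{R^2}.$$

Hence $\|W^ig_0-g_i\|\le80i/R^2$. If $R\ge16$, then $d(g_i)\ge\cos(\pi/8)>0.9$, and so $d(W^ig_0)>1/2\ge d(g_0)/2$ for $i\le R^2/200$. If $R<16$, then $R^2/200<p$. With (18), we obtain in either case

$$\Theta\ge\max\{p,\ R^2/200\}.$$

By (17), $R\ge\eta p/64$, which proves (b). □

The same construction shows that the factor $1/2$ in (16) cannot be lowered. Fix $0<\theta_0<1$ and $0<a<1/2$, and put $q=\lceil a\ln\tau/\ln(1/\theta_0)\rceil$. For large $\tau$, the example in part (a) with $\eta=2\theta_0^q$ has $h=1$, $M=I$ and $\theta=\theta_0^q$. Its matrices $W_i$ are also produced by the inner iteration matrix $H=\theta_0I$ with counts $q$ and $2q$. Its halving time is at least $c'\tau\exp(c'\tau^{1-2a})$, where $c'>0$ depends only on $\alpha$ and $\theta_0$.

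## REFERENCES

[1] Chen Avin, Michal Koucký, and Zvi Lotker. How to explore a fast-changing world (cover time of a simple random walk on evolving graphs). In *Automata, Languages and Programming*, Lecture Notes in Computer Science 5125, pages 121–132. Springer, 2008.

[2] Jean-Bernard Baillon and Ronald E. Bruck. The rate of asymptotic regularity is $O(1/\sqrt n)$. In *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pages 51–81. Marcel Dekker, 1996.

[3] Abraham Berman and Robert J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, Philadelphia, 1994.

[4] Lucas Boczkowski, Yuval Peres, and Perla Sousi. Sensitivity of mixing times in Eulerian digraphs. arXiv:1603.05639, 2016.

[5] Stefan Borovac. *A graph based approach to the convergence of some iterative methods for singular M-matrices and Markov chains*. Doctoral dissertation, Bergische Universität Wuppertal, 2006.

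[6] Rafael Bru, Ludwig Elsner, and Michael Neumann. Convergence of infinite products of matrices and inner-outer iteration schemes. *Electronic Transactions on Numerical Analysis*, 2:183–193, 1994.

[7] Rafael Bru, Francisco Pedroche, and Daniel B. Szyld. Additive Schwarz iterations for Markov chains. *SIAM Journal on Matrix Analysis and Applications*, 27:445–458, 2005.

[8] Oleg Butkovsky, Alexei Kulik, and Michael Scheutzow. Generalized couplings and ergodic rates for SPDEs and other Markov models. *Annals of Applied Probability*, 30:1–39, 2020.

[9] Ming Cao, A. Stephen Morse, and Brian D. O. Anderson. Reaching a consensus in a dynamically changing environment: A graphical approach. *SIAM Journal on Control and Optimization*, 47:575–600, 2008.

[10] Ruojun Huang and Takashi Kumagai. Stability and instability of Gaussian heat kernel estimates for random walks among time-dependent conductances. *Electronic Communications in Probability*, 21, 2016.

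[11] Boris Lubachevsky and Debasis Mitra. A chaotic asynchronous algorithm for computing the fixed point of a nonnegative matrix of unit spectral radius. *Journal of the ACM*, 33:130–150, 1986.

[12] Violeta Migallón, José Penadés, and Daniel B. Szyld. Block two-stage methods for singular systems and Markov chains. Report 95-121, Department of Mathematics, Temple University, December 1995.

[13] Alexander Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability*, 42:1003–1014, 2005.

[14] Michael Neumann and Robert J. Plemmons. Convergent nonnegative matrices and iterative methods for consistent linear systems. *Numerische Mathematik*, 31:265–279, 1978.

[15] Ron Ofir and A. Stephen Morse. On determining the convergence rate of an infinite product of stochastic matrices. arXiv:2607.03623, 2026.

[16] Dianne P. O'Leary and Robert E. White. Multi-splittings of matrices and parallel solution of linear systems. *SIAM Journal on Algebraic and Discrete Methods*, 6:630–640, 1985.

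[17] Alex Olshevsky and John N. Tsitsiklis. Degree fluctuations and the convergence time of consensus algorithms. arXiv:1104.0454, 2011.

[18] Laurent Saloff-Coste and Jessica Zúñiga. Merging and stability for time inhomogeneous finite Markov chains. arXiv:1004.2296, 2010.
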